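\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\M}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Exp}{Exp}

\title{A Short Convergence Proof for Federated SVRG\\ on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{RFedSVRG} algorithm of Li and Ma is a federated method for minimizing an average of smooth functions on a Riemannian manifold. Its $\mathcal{O}(1/\epsilon^2)$ nonconvex rate with several local steps was derived from a curvature-dependent Lyapunov function, for one agent per round. We give a short, self-contained proof from the triangle inequality and Taylor's inequality along a geodesic. It shows that every round is a descent step, whichever agents are chosen. It needs neither curvature bounds nor compactness, and it covers any number of agents per round. A quadratic example shows that our step size condition is sharp up to a constant. In particular, a restriction on the number of local steps, which appears in the original proof but not in the original statement, cannot be omitted.
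\end{abstract}

\section{Introduction}

In federated learning (FL), $n$ agents hold private loss functions $f_1,\dots,f_n$ and cooperate through a server to minimize their average. When the model lies on a Riemannian manifold $\M$, the problem is
\begin{equation}\label{problem}
\min_{x\in\M} f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
with each $f_i$ smooth and possibly nonconvex. No similarity between the $f_i$ is assumed. A typical instance is federated PCA, where $\M$ is a sphere or a Stiefel manifold and each $f_i$ is quadratic.

Li and Ma \cite{lima} introduced \texttt{RFedSVRG} for \eqref{problem}. In each of $T$ rounds, $k$ agents take $\tau$ corrected gradient steps of size $\eta$, and the server averages the results in a tangent space. Their main result is an $\mathcal{O}(1/T)$ bound on the squared gradient norm. It has an easy case, $\tau=1$ \cite[Theorem 1]{lima}, and a substantial case, $\tau>1$ with $k=1$ \cite[Theorem 2]{lima}.

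The argument for the second case imports a lemma on Riemannian SVRG \cite[Lemma 2]{rsvrg}. That lemma rests on a variance bound, a comparison inequality for geodesic triangles \cite{zhangsra}, and a Lyapunov function whose coefficients obey a backward recursion. One then solves the recursion and tunes three parameters. We show that none of these steps is needed.

\subsection{Main Contributions}

\begin{enumerate}
\item We prove the nonconvex rate directly (Theorems \ref{thm_one} and \ref{thm_main}, Corollary \ref{cor}). During a round, an agent stays so close to the server's point that its search direction and the true gradient are small perturbations of one vector. Hence every local step decreases $f$. The only assumptions are smoothness and a lower bound on $f$.

\item We observe that the consensus step satisfies Jensen's inequality up to a quadratic error (Lemma \ref{lem_jensen}). This removes the restriction $k=1$ discussed in \cite[Remark 1]{lima}.

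\item We show that our condition on $\eta\tau$ can be improved by at most a constant factor (Proposition \ref{prop}). The statement of \cite[Theorem 2]{lima} leaves $\tau$ unspecified, while its proof takes $\tau=\lfloor 10n/3\rfloor$. We prove it for this and every smaller $\tau$. Read as a claim about all $\tau$ at a fixed step size, it is false.
\end{enumerate}

\subsection{Related Work}

\textbf{Federated optimization.}
The Euclidean versions of the method are \texttt{FSVRG} \cite{konecny} and \texttt{FedLin} \cite{fedlin}. The analysis of \texttt{FedLin} is the closest predecessor of ours. It takes steps inversely proportional to the number of local iterations, and it bounds an agent's drift by a multiple of the global gradient norm. We borrow both ideas. In Euclidean space one can then write the server's displacement as a sum of local directions. This identity fails on a manifold, so we add up function values instead. That a direction with small relative error is a descent direction is classical; see, e.g., \cite{polyak}.

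\textbf{Federated optimization on manifolds.}
Later methods with the same consensus step include a Barzilai--Borwein variant \cite{xiao} and a differentially private one \cite{prirfed}. As the comparisons in \cite{ags,pautrel} record, their multi-step guarantees also require one agent per round. Huang et al.\ \cite{ags} further remark that these guarantees need identically distributed data. Several agents and several steps have been handled together for other algorithms, which average transported gradients \cite{ags} or project onto a compact submanifold \cite{zhanghu,pautrel}. Outside FL, curvature-independent rates are known for the SPIDER estimator \cite{rspider}. We know of no earlier proof for \texttt{RFedSVRG} on general manifolds with both $k>1$ and $\tau>1$.

\section{Preliminaries on Riemannian Optimization}

Let $\M$ be connected and complete, with distance $d$ and exponential mapping $\Exp$; see \cite{boumal} for background. For each pair $x,y\in\M$, fix a minimizing geodesic $[0,1]\to\M$ from $x$ to $y$. It need not be unique. Write $\Exp_x^{-1}(y)$ for its initial velocity and $P_{x\to y}$ for parallel transport along it. Then $P_{x\to y}$ is a linear isometry, and
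\[
\|\Exp_x^{-1}(y)\|=d(x,y),\qquad d(x,\Exp_x(\xi))\le\|\xi\|.
\]

\begin{definition}[Smoothness]
A function $F\in C^1(\M)$ is $K$-smooth if, for all $x,y\in\M$,
\[
\|\grad F(y)-P_{x\to y}\grad F(x)\|\le K\,d(x,y).
\]
\end{definition}

Such a function satisfies Taylor's inequality: for all $x\in\M$ and $\xi\in T_x\M$,
\begin{equation}\label{taylor}
\bigl|F(\Exp_x(\xi))-F(x)-\langle\grad F(x),\xi\rangle\bigr|\le\frac K2\|\xi\|^2.
\end{equation}
Indeed, the geodesic $\gamma(s)=\Exp_x(s\xi)$ has parallel velocity, and its short arcs are uniquely minimizing. So $(F\circ\gamma)'=\langle\grad F(\gamma),\dot\gamma\rangle$ is $K\|\xi\|^2$-Lipschitz locally, and hence on $[0,1]$. Integration gives \eqref{taylor}.

\section{The RFedSVRG Algorithm}

We recall the method of \cite{lima}, beginning with the server. Given its current point $x_t$ and points $\hat x^{(i)}$ from a set $S_t$ of $k$ agents, the server forms the tangent space mean
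\begin{equation}\label{mean}
x_{t+1}=\Exp_{x_t}\Bigl(\frac1k\sum_{i\in S_t}\Exp_{x_t}^{-1}(\hat x^{(i)})\Bigr).
\end{equation}
For $k=1$ this is simply $x_{t+1}=\hat x^{(i)}$. For larger $k$ we use the following analogue of the approximate Jensen inequality for smooth functions on $\RR^m$.

\begin{lemma}\label{lem_jensen}
If $f$ is $K$-smooth, then the point \eqref{mean} satisfies
\[
f(x_{t+1})\le\frac1k\sum_{i\in S_t}\Bigl[f(\hat x^{(i)})+K\,d^2(x_t,\hat x^{(i)})\Bigr].
\]
\end{lemma}

Agent $i$ starts from $x_0^{(i)}=x_t$ and iterates
\begin{equation}\label{local}
\begin{aligned}
v_\ell^{(i)}&=\grad f_i(x_\ell^{(i)})-P_{x_t\to x_\ell^{(i)}}\bigl(\grad f_i(x_t)-\grad f(x_t)\bigr),\\
x_{\ell+1}^{(i)}&=\Exp_{x_\ell^{(i)}}\bigl(-\eta^{(i)}v_\ell^{(i)}\bigr).
\end{aligned}
\end{equation}
All $n$ agents contribute to $\grad f(x_t)$, even when only $k$ of them take local steps.

\begin{algo}[\texttt{RFedSVRG} \cite{lima}]\label{alg}
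Fix $x_0\in\M$, step sizes $\eta^{(i)}>0$ and integers $\tau_i\ge1$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item Draw a uniformly random set $S_t\subset[n]$ of size $k$.
\item Each $i\in S_t$ takes $\tau_i$ steps of \eqref{local} and returns $\hat x^{(i)}=x^{(i)}_{\ell_i}$. Here $\ell_i=\tau_i$ (\textbf{Option 1}), or $\ell_i$ is a fresh uniform sample from $\{1,\dots,\tau_i\}$ (\textbf{Option 2}).
\item The server computes $x_{t+1}$ by \eqref{mean}.
\end{enumerate}
The randomized output $\tilde x$ is a uniform sample from $x_1,\dots,x_T$.
\end{algo}

\section{Convergence analysis}

We make one assumption. All proofs are in Appendix \ref{app}.

\begin{assumption}[Smoothness]\label{ass}
Each $f_i$ is $L_i$-smooth, and $f^*:=\inf f>-\infty$.
\end{assumption}

As in \cite{lima}, put $L=\sum_iL_i$. Also put $\Lambda=\max_iL_i$ and $\Delta=f(x_0)-f^*$. Then $f$ is $(L/n)$-smooth, and $L/n\le\Lambda\le L$. In particular, $f$ and all the $f_i$ are $\Lambda$-smooth.

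\begin{theorem}[Nonconvex, $\tau_i=1$]\label{thm_one}
Under Assumption \ref{ass}, let $\tau_i=1$ and $\eta^{(i)}\le1/L$ for all $i$. Then every run of Algorithm \ref{alg} satisfies
\[
\min_{0\le t<T}\|\grad f(x_t)\|^2\le\frac{4\Delta}{T\min_i\eta^{(i)}}.
\]
\end{theorem}

For steps of order $1/L$, this is the $\mathcal{O}(L\Delta/T)$ bound of \cite[Theorem 1]{lima}. We turn to the main result.

\begin{theorem}[Nonconvex, any $\tau_i$ and any $k$]\label{thm_main}
Under Assumption \ref{ass}, suppose that
\begin{equation}\label{step}
\eta^{(i)}\tau_i\Lambda\le\tfrac19\qquad\text{for all }i.
\end{equation}
Then, with either option, every round of every run of Algorithm \ref{alg} satisfies
\begin{equation}\label{descent}
f(x_{t+1})\le f(x_t)-\frac{h_t}{2}\|\grad f(x_t)\|^2,\qquad h_t:=\frac1k\sum_{i\in S_t}\eta^{(i)}\ell_i.
\end{equation}
Consequently, with $h=\min_i\eta^{(i)}\tau_i$,
\begin{equation}\label{rate}
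\E\|\grad f(\tilde x)\|^2\le\frac{4\Delta}{hT}.
\end{equation}
\end{theorem}

With equality in \eqref{step}, the bound is $36\Lambda\Delta/T$. Thus $\mathcal{O}(\Lambda\Delta/\epsilon^2)$ rounds give $\E\|\grad f(\tilde x)\|^2\le\epsilon^2$.

Li and Ma state their theorem for $\eta\le\mathcal{O}(1/(nL\zeta^2))$. The constant $\zeta\ge1$ depends on a lower curvature bound and on the diameter of a compact set assumed to contain the iterates. It equals $1$ in nonnegative curvature. Their theorem is the case $k=1$, Option 2, of the following.

\begin{corollary}[Theorem 2 of \cite{lima}]\label{cor}
Under Assumption \ref{ass}, let $\tau_i=\tau\le10n/3$ and $\eta^{(i)}=\eta\le1/(30nL\zeta^2)$, where $\zeta\ge1$. Then, with $\rho=2/\eta$,
\[
\E\|\grad f(\tilde x)\|^2\le\frac{2\rho\,(f(x_0)-f^*)}{\tau T}.
\]
\end{corollary}

\begin{remark}[The parameters in \cite{lima}]
The proof in \cite{lima} arrives at the bound $2\Delta/(\eta\tau T)$, which identifies $\rho$ as $2/\eta$; its last line prints the reciprocal. That proof also uses the step $\eta=1/(10Ln^{2/3}\zeta^{1/2})$, which is larger than the one in the statement. With $\tau=\lfloor10n/3\rfloor$, Theorem \ref{thm_main} covers this step too whenever $\Lambda\le L/(3n^{1/3})$, for example when the $L_i$ are equal and $n\ge6$. For unrestricted $L_i$ this step can cause divergence, as the next section shows.
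\end{remark}

\section{Sharpness of the step size condition}

Take $\M=\RR$, $n\ge2$, and
\begin{equation}\label{example}
f_1(x)=-\tfrac12x^2,\qquad f_2(x)=x^2,\qquad f_3=\dots=f_n=0.
\end{equation}
Here $f(x)=x^2/(2n)$, $L=3$, $\Lambda=2$ and $\zeta=1$.

\begin{proposition}\label{prop}
Run Algorithm \ref{alg} on \eqref{example} from $x_0\ne0$, with $k=1$, Option 2, $\eta^{(i)}=\eta$ and $\tau_i=\tau\ge2$. In each of the following cases there is $q>1$, independent of $x_0$, such that $\E|f'(x_t)|^2=q^t|f'(x_0)|^2$ for all $t$:
\begin{enumerate}
\item[(a)] $n=2$ and $\eta\tau\Lambda>24$;
\item[(b)] $n$ and $\eta>0$ are arbitrary, and $\tau$ is large enough;
\item[(c)] $\tau=\lfloor10n/3\rfloor$, $\eta=1/(10Ln^{2/3})$, and $n$ is large enough.
\end{enumerate}
\end{proposition}

In these cases $\E|f'(\tilde x)|^2\ge|f'(x_0)|^2=2\Delta/n$ for every $T$, so no bound of order $\Delta/T$ holds. The compactness assumption of \cite{lima} does not restore the bound: for any given $T$, a small enough $x_0$ keeps all iterates in $[-1,1]$. By (a), the constant $1/9$ in \eqref{step} cannot be replaced by any number above $24$. By (b), Corollary \ref{cor} needs some bound on $\tau$.

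Case (c) does not contradict \cite{rsvrg}. Riemannian SVRG draws a new index at every inner step, which makes its direction conditionally unbiased. Algorithm \ref{alg} keeps one index for the whole round, so \cite[Lemma 2]{rsvrg} does not apply to it. Our proof makes no use of unbiasedness.

\section{Conclusions}

Under \eqref{step}, \texttt{RFedSVRG} is a descent method on every complete Riemannian manifold, and its nonconvex rate follows by telescoping. Curvature plays no role because the proof passes only distances and function values from one local step to the next. The argument uses exact local gradients and the exponential mapping. Stochastic gradients and general retractions are natural next cases.

\begin{thebibliography}{99}

\bibitem{boumal}
N.~Boumal.
\newblock \emph{An Introduction to Optimization on Smooth Manifolds}.
\newblock Cambridge University Press, 2023.

\bibitem{prirfed}
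Z.~Huang, W.~Huang, P.~Jawanpuria, and B.~Mishra.
\newblock Federated learning on Riemannian manifolds with differential privacy.
\newblock arXiv:2404.10029, 2024.

\bibitem{ags}
Z.~Huang, W.~Huang, P.~Jawanpuria, and B.~Mishra.
\newblock Riemannian federated learning via averaging gradient streams.
\newblock In \emph{ICLR}, 2026. arXiv:2409.07223.

\bibitem{konecny}
J.~Kone\v{c}n\'y, H.~B. McMahan, D.~Ramage, and P.~Richt\'arik.
\newblock Federated optimization: Distributed machine learning for on-device intelligence.
\newblock arXiv:1610.02527, 2016.

\bibitem{lima}
J.~Li and S.~Ma.
\newblock Federated learning on Riemannian manifolds.
\newblock arXiv:2206.05668, 2022.

\bibitem{fedlin}
A.~Mitra, R.~Jaafar, G.~J. Pappas, and H.~Hassani.
\newblock Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients.
\newblock In \emph{NeurIPS}, 2021. arXiv:2102.07053.

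\bibitem{pautrel}
T.~Pautrel, F.~Bouchard, G.~Ginolhac, A.~Mian, and A.~Bellet.
\newblock Projection-based federated learning on compact submanifolds with geometry-independent differential privacy.
\newblock arXiv:2610.33712, 2026.

\bibitem{polyak}
B.~T. Polyak.
\newblock \emph{Introduction to Optimization}.
\newblock Optimization Software, 1987.

\bibitem{xiao}
H.~Xiao, T.~Yan, and K.~Wang.
\newblock Riemannian SVRG using Barzilai--Borwein method as second-order approximation for federated learning.
\newblock \emph{Symmetry}, 16(9):1101, 2024.

\bibitem{rsvrg}
H.~Zhang, S.~J. Reddi, and S.~Sra.
\newblock Riemannian SVRG: Fast stochastic optimization on Riemannian manifolds.
\newblock In \emph{NeurIPS}, 2016. arXiv:1605.07147.

\bibitem{zhangsra}
H.~Zhang and S.~Sra.
\newblock First-order methods for geodesically convex optimization.
\newblock In \emph{COLT}, pages 1617--1638, 2016.

\bibitem{zhanghu}
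J.~Zhang, J.~Hu, A.~M.-C. So, and M.~Johansson.
\newblock Nonconvex federated learning on compact smooth submanifolds with heterogeneous data.
\newblock In \emph{NeurIPS}, 2024. arXiv:2406.08465.

\bibitem{rspider}
J.~Zhang, H.~Zhang, and S.~Sra.
\newblock R-SPIDER: A fast Riemannian stochastic optimization algorithm with curvature independent rate.
\newblock arXiv:1811.04194, 2018.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Within round $t$ we write $x=x_t$, $g=\grad f(x)$ and $G=\|g\|$. We start with the consensus step.

\begin{proof}[Proof of Lemma \ref{lem_jensen}]
Let $\xi_i=\Exp_x^{-1}(\hat x^{(i)})$. The upper bound in \eqref{taylor} and the convexity of $\|\cdot\|^2$ give
\[
f(x_{t+1})\le\frac1k\sum_{i\in S_t}\Bigl[f(x)+\langle g,\xi_i\rangle+\frac K2\|\xi_i\|^2\Bigr].
\]
The lower bound in \eqref{taylor} gives $f(x)+\langle g,\xi_i\rangle\le f(\hat x^{(i)})+\frac K2\|\xi_i\|^2$. Finally, $\|\xi_i\|=d(x,\hat x^{(i)})$.
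\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_one}]
Put $K=L/n$ and $\eta=\eta^{(i)}$. Since $\hat x^{(i)}=\Exp_x(-\eta g)$, we have $d(x,\hat x^{(i)})\le\eta G$, and \eqref{taylor} gives $f(\hat x^{(i)})\le f(x)-(1-\frac12K\eta)\eta G^2$. If $n=1$, then $x_{t+1}=\hat x^{(i)}$ and $K\eta\le1$. If $n\ge2$, then $K\eta\le\frac12$, so the $i$-th bracket in Lemma \ref{lem_jensen} is at most $f(x)-\frac14\eta G^2$. In both cases $f(x_{t+1})\le f(x_t)-\frac14G^2\min_i\eta^{(i)}$. Sum over $0\le t<T$.
\end{proof}

Next comes the main argument.

\begin{proof}[Proof of Theorem \ref{thm_main}]
Fix $i\in S_t$ and abbreviate $\eta=\eta^{(i)}$, $y_\ell=x_\ell^{(i)}$, $v_\ell=v_\ell^{(i)}$. Put $w_\ell=\grad f(y_\ell)$ and $u_\ell=P_{x\to y_\ell}\,g$, so that $\|u_\ell\|=G$. By \eqref{local}, $v_\ell-u_\ell=\grad f_i(y_\ell)-P_{x\to y_\ell}\grad f_i(x)$. Smoothness of $f_i$ and of $f$ therefore gives
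\begin{equation}\label{close}
\|v_\ell-u_\ell\|\le\Lambda\,d(x,y_\ell),\qquad \|w_\ell-u_\ell\|\le\Lambda\,d(x,y_\ell).
\end{equation}

\emph{The agent stays close.} We claim that
\begin{equation}\label{drift}
d(x,y_\ell)\le\tfrac98\eta\ell G\qquad(0\le\ell\le\tau_i).
\end{equation}
This is clear for $\ell=0$. If it holds for some $\ell<\tau_i$, then $\Lambda\,d(x,y_\ell)\le G/8$ by \eqref{step}, so $\|v_\ell\|\le\frac98G$ by \eqref{close}. As $d(y_\ell,y_{\ell+1})\le\eta\|v_\ell\|$, the claim holds for $\ell+1$.

\emph{Each local step descends.} For $\ell<\tau_i$, we have just seen that both bounds in \eqref{close} are at most $G/8$. Hence
\[
\langle w_\ell,v_\ell\rangle=\Bigl\|\frac{w_\ell+v_\ell}2\Bigr\|^2-\Bigl\|\frac{w_\ell-v_\ell}2\Bigr\|^2\ge\Bigl(\frac{7G}8\Bigr)^2-\Bigl(\frac G8\Bigr)^2=\frac34G^2,
\]
and \eqref{taylor} gives $f(y_{\ell+1})\le f(y_\ell)-\frac34\eta G^2+\frac\Lambda2(\frac98\eta G)^2$. Sum over the first $\ell$ steps and use \eqref{drift}. For $1\le\ell\le\tau_i$ this yields
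\begin{equation}\label{key}
f(y_\ell)+\Lambda\,d^2(x,y_\ell)\le f(x)-\tfrac34\eta\ell G^2+\tfrac32\Lambda\bigl(\tfrac98\eta\ell G\bigr)^2\le f(x)-\tfrac12\eta\ell G^2,
\end{equation}
because $\Lambda\eta\ell\le\frac19$ and $\frac32\cdot\frac{81}{64}\cdot\frac19=\frac{27}{128}<\frac14$.

\emph{Summation.} Take $\ell=\ell_i$ in \eqref{key}. For $k=1$ this already gives \eqref{descent}. For general $k$, average over $i\in S_t$ and apply Lemma \ref{lem_jensen} with $K=\Lambda$. Under either option $\E[\ell_i\mid x_t,S_t]\ge\tau_i/2$, so $\E[h_t\mid x_t]\ge h/2$. Let $x_{T+1}$ be the result of one more round. Taking expectations in \eqref{descent} and summing over $t=0,\dots,T$, we obtain
\[
\frac h4\sum_{t=0}^{T}\E\|\grad f(x_t)\|^2\le f(x_0)-\E f(x_{T+1})\le\Delta.
\]
Dropping the term $t=0$ gives \eqref{rate}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $\eta\tau\Lambda\le\frac{1}{30nL}\cdot\frac{10n}3\cdot L=\frac19$. Apply \eqref{rate} with $h=\eta\tau$.
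\end{proof}

It remains to verify the example, which the proofs above do not use.

\begin{proof}[Proof of Proposition \ref{prop}]
All updates are linear, so $x_{t+1}=A_tx_t$, where the $A_t$ are independent, identically distributed and take finitely many values. Thus $\E|f'(x_t)|^2=q^t|f'(x_0)|^2$ with $q=\E A_0^2$. For agent $1$, the update \eqref{local} reads $y_{\ell+1}-x=(1+\eta)(y_\ell-x)-\eta x/n$ with $y_0=x$, so
\[
y_\ell=\Bigl(1-\frac{(1+\eta)^\ell-1}{n}\Bigr)x.
\]
With probability at least $1/(2n)$, agent $1$ is chosen and $\ell_1\ge\tau/2$. If
\begin{equation}\label{blowup}
(1+\eta)^{\tau/2}>1+n+n\sqrt{2n},
\end{equation}
then $A_0^2>2n$ on this event, and so $q>1$. In case (a), Bernoulli's inequality gives $(1+\eta)^{\tau/2}\ge1+\eta\tau/2>7$, which is \eqref{blowup} for $n=2$. In case (b), the left side of \eqref{blowup} tends to infinity with $\tau$. In case (c), it equals $\exp\bigl((\frac1{18}+o(1))n^{1/3}\bigr)$, which exceeds the right side for large $n$.
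\end{proof}

\end{document}
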